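# Squared Mixtures with Few Components: A Threshold at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring a mixture with negative weights yields a tractable distribution that can be exponentially costly to represent with non-negative parameters. In the known examples, the number of components grows with the number $D$ of variables. We ask how many components are needed, and show that the answer is three. The square of any real combination of two factorized functions on a finite domain is computed exactly by a monotonic probabilistic circuit of polynomial size, however severe the cancellation. In contrast, for three random product distributions, $(p_1+p_2-p_3)^2$ requires monotonic decomposable circuits of size $2^{\Omega(D)}$ with high probability, even to be approximated within a factor $2^{\Omega(D)}$. The simulation extends to pairs of deterministic circuits with a common support, and the lower bound extends to Born machines of bond dimension two.

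## 1 Introduction

Negative weights let a mixture model remove mass from its components. Loconte et al. (2024) keep such a *non-monotonic mixture model* (NMM) non-negative by squaring it:

$$p(\mathbf X)\propto c^2(\mathbf X),\qquad c(\mathbf X)=\sum\nolimits_{k=1}^K w_kc_k(\mathbf X),\qquad w_k\in\mathbb R. \tag{1}$$

They motivate these models with a ring-shaped density, where two components replace many additive ones. Their separation theorem compares against a much stronger class, the deep additive mixtures known as *monotonic probabilistic circuits* (PCs). It also uses a much larger model, $(1-\sum_{uv\in E}X_uX_v)^2$ on an expander graph, which has $\Theta(D)$ components. This function requires structured-decomposable monotonic PCs of size $2^{\Omega(D)}$. The bound is now known for all decomposable monotonic PCs (Cavalar et al., 2026; Gonçalves & Zuidberg Dos Martires, 2026).

The example and the theorem leave a question between them: *how many components does a squared mixture need before deep additive mixtures fail to represent it compactly?* The bounds above are exponential in $K$, so they give nothing when $K$ is fixed. A model with fixed $K$ has $\mathcal O(D)$ parameters on binary variables, and constant rank across every partition of the variables. One might therefore expect monotonic PCs of size $D^{f(K)}$ to suffice. We show that this holds for $K=2$ and fails for every $K\ge3$.

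**Contributions.** **i)** We prove that every squared NMM with two factorized components has an exact monotonic PC of polynomial size, on any tree region graph (Sec. 3.1). **ii)** We extend this to two deep deterministic components with a common support (Sec. 3.2). **iii)** We prove that a random squared NMM with any fixed $K\geq3$ requires monotonic PCs of size $2^{\Omega(D)}$, structured or not, even if an exponential relative error is allowed (Sec. 4.1). Finally, **iv)** we obtain the same lower bound for Born machines of bond dimension two (Sec. 4.2).

## 2 Squared Mixtures and Monotonic Circuits

Let $X_1,\dots,X_D$, with $D\ge2$, take at most $m$ values each. A real function is *factorized* if it has the form $\prod_if_i(x_i)$, and *additive* if it has the form $\sum_it_i(x_i)$. The components in Eq. (1) are factorized unless we say otherwise.

**Monotonic PCs.** A monotonic PC is a computational graph of non-negative univariate input functions, products, and sums with non-negative weights. The *scope* of a unit is the set of variables below it. We always assume *smoothness* (the inputs of a sum have equal scopes) and *decomposability* (the inputs of a product have disjoint scopes). The *size* is the number of edges. Our lower bounds hold for this entire class, while our upper bounds use the following structured subclass.

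**Definition 1 (Tree circuit).** A *tree region graph* (RG) is a binary tree whose leaves are the variables. Each node is identified with the set $\mathcal R$ of variables below it, called a *region*. A *tree circuit* of width $W$ assigns to each region a list of at most $W$ functions $f_{\mathcal R,a}(\mathbf x_{\mathcal R})$. If $\mathcal R$ has children $\mathcal R',\mathcal R''$, then

$$f_{\mathcal R,a}=\sum\nolimits_{a',a''}\theta_{\mathcal R}(a,a',a'')\,f_{\mathcal R',a'}\,f_{\mathcal R'',a''}. \tag{2}$$

The circuit is *monotonic* if all leaf functions and all parameters $\theta$ are non-negative. It is *deterministic* if, on every input, each sum in Eq. (2) has at most one non-zero term.

A monotonic tree circuit *generates* the non-negative combinations of its root list. The *monotonic width* of a function on a given RG is the least width needed to generate it. Monotonic width $W$ gives a structured-decomposable monotonic PC of size $\mathcal O(DW^3)$. On a linear tree it gives a non-negative matrix-product state (MPS) of bond dimension $W$, and hence a hidden Markov model (HMM) of size polynomial in $D,m,W$ (Glasser et al., 2019).

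## 3 Simulating Two Components

### 3.1 Removing the Subtraction One Scale at a Time

**Theorem 1 (Two components).** Let $c_1,c_2$ be factorized and $w_1,w_2\in\mathbb R$. On every tree RG, $(w_1c_1+w_2c_2)^2$ has monotonic width $\mathcal O(m^2D^4\log D)$.

The representation is exact, and the bound does not depend on the magnitude or precision of the parameters. We prove it in App. B.1 and describe the idea here.

For positive components,

$$(c_1-c_2)^2=2c_1c_2(\cosh t-1),\qquad t=\log(c_1/c_2).$$

The function $t$ is additive, but it can take exponentially many values, some arbitrarily close to zero. A small circuit cannot store $t$. It can, however, store a coarse approximation of $t$ modulo any number $\lambda$. We use this to define truncations of $\cosh t$ that increase when $\lambda$ is doubled, and whose increments have small monotonic width. Summing the increments recovers $\cosh t$. Simultaneous Diophantine approximation, iterated in the manner of Frank & Tardos (1987), bounds the number of scales.

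**Depth is necessary.** Shallow additive mixtures do not suffice in Thm. 1. Let $D$ be even, and let $c_1,c_2$ be i.i.d. Bernoulli distributions with parameters $1/4$ and $3/4$. Then $c_1-c_2$ vanishes exactly at Hamming weight $D/2$. A factorized function is supported on a subcube, and a subcube containing two points of weight $D/2+1$ also contains one of weight $D/2$. An additive mixture for $(c_1-c_2)^2$ therefore needs $\binom D{D/2+1}$ components.

### 3.2 Deep Deterministic Components

Loconte et al. (2024, Prop. 4) observe that the square of one deterministic circuit is monotonic. The sum of two is in general not deterministic, yet squaring it can still be simulated.

**Proposition 1 (Two deterministic circuits).** Let $f,g$ be root functions of deterministic tree circuits of width $W$ on the same RG, with parameters of any sign. Then $(f+g)^2\,\mathbb 1[fg\ne0]$ has monotonic width $\mathrm{poly}(D,m,W)$ on that RG. In particular, so does $(f+g)^2$ if $f$ and $g$ have the same support.

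The proof is in App. B.2. The result covers, for example, the squared difference of two Markov chains with positive probabilities. The support condition cannot be dropped. For Boolean $f$ we have $(1-f)^2=1-f$, and complementing a structured deterministic circuit can require superpolynomial size (Vinall-Smeeth, 2024; Arenas et al., 2026).

## 4 Expressiveness of Three Components and Relationship to Other Models

### 4.1 Exponential Separation from All Monotonic PCs

With a third component, typical parameters already give an exponential separation.

**Theorem 2 (Three or more components).** For each fixed $K\ge3$ there is $\varepsilon>0$ such that the following holds for large $D$. Let $c_1,\dots,c_K$ be product distributions on $\{0,1\}^D$ whose Bernoulli parameters are independent and uniform in $[1/4,3/4]$. With probability at least $1-2^{-\varepsilon D}$, for all non-zero weights $w_k$ that are not all of one sign and satisfy $\max_k|w_k|\le2^{\varepsilon D}\min_k|w_k|$, every monotonic PC $q$ with

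$$c^2\le q\le2^{\varepsilon D}c^2 \tag{3}$$

has size at least $2^{\varepsilon D}$.

Rescaling $q$ is free, so the theorem applies to any monotonic PC whose log-probabilities are all within $\varepsilon D/2$ bits of the correct ones. By the chain rule, it also applies if every conditional $p(x_i\mid\mathbf x_{<i})$ is matched within the constant factor $2^{\varepsilon/2}$. Together with Thm. 1, it shows that an additive mixture of squared two-component NMMs needs $2^{\Omega(D)}$ terms to satisfy Eq. (3).

We prove Thm. 2 in Apps. B.3 and B.4. The threshold comes from curvature. In log-ratio coordinates, two components cancel at the single point $t=0$, while three cancel on the curve $e^v=1+e^u$. A monotonic PC is a sum of products across balanced partitions. Because the curve bends, these products cannot distinguish a thin strip around it from a neighboring strip, although $c^2$ is exponentially larger on the latter.

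**The role of relative error.** The separation concerns the probabilities of rare assignments. For fixed $K$ this is unavoidable, as a standard discretization of the state space shows (App. B.5).

**Proposition 2 (Total variation).** For $0<\eta<1$, every normalized squared NMM with $K$ components is within total variation distance $\eta$ of a non-negative MPS of bond dimension at most $(3D/\eta)^K$.

### 4.2 Born Machines and Distance Matrices

**Born machines** are squared MPSs, and a squared NMM is a Born machine with diagonal $K\times K$ matrices. Glasser et al. (2019) give Born machines of bond dimension two for which a non-negative MPS needs bond dimension $\Omega(D)$. Thm. 1 shows that this gap is at most polynomial for diagonal matrices. A single non-diagonal matrix makes it exponential, for every choice of structure.

**Theorem 3 (Bond dimension two).** There is $\varepsilon>0$ such that, for all large even $D$, some real MPS $c$ of bond dimension two on $\{0,1\}^D$ has the following property: every monotonic PC satisfying Eq. (3) has size at least $2^{\varepsilon D}$.

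The proof is in App. B.4.

**Distance matrices** have entries $(a_i-a_j)^2$ and are bivariate squared NMMs with two components. Hrubeš (2012) showed that their non-negative rank is logarithmic for $a_i=i$ and for some other sequences. His halving recursion, like the reflections of Ben-Tal & Nemirovski (2001), is a precursor of our doubling of scales. Shitov (2016) proved the lower bound $2\sqrt m-2$ for $m$ algebraically independent values. This gap is only polynomial in the number of parameters, in agreement with Thm. 1. Fawzi (2019) found a qualitative difference between two and three for convex cones: the $3\times3$ positive semidefinite cone has no lift by $2\times2$ blocks. App. C discusses further related work.

## 5 Discussion & Conclusion

Two components are enough for a squared mixture to be exponentially smaller than any shallow additive mixture. Against deep additive mixtures, three are necessary and sufficient, and they can be drawn at random. The exponential advantage of subtraction in relative error is thus typical of very small models.

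Our hard instances are random, and the constant $\varepsilon$ is small. We leave open an explicit three-component instance and the optimal exponent. Thm. 1 bounds the size of a circuit with real parameters, and we have not studied the bit complexity of constructing it.

## References

- M. Arenas, O. Broadrick, V. Liew, G. Van den Broeck. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- E. Bombieri, H. Iwaniec. On the order of $\zeta(1/2+it)$. *Ann. Sc. Norm. Super. Pisa*, 1986.
- B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, A. Yehudayoff. Negations are powerful even in small depth. 2026.
- A. Chattopadhyay, R. Datta, U. Ghosal, P. Mukhopadhyay. Monotone complexity of spanning tree polynomial re-visited. *ITCS*, 2022.
- P. Ďuriš, J. Hromkovič, S. Jukna, M. Sauerhoff, G. Schnitger. On multi-partition communication complexity. *Inf. Comput.*, 2004.
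- K. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 1985.
- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 2019.
- A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- I. Glasser, R. Sweke, N. Pancotti, J. Eisert, J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
- J. R. L. Gonçalves, P. Zuidberg Dos Martires. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.
- H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- P. Hrubeš. On the nonnegative rank of distance matrices. *Inf. Process. Lett.*, 2012.
- L. Loconte, A. M. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis, A. Vergari. Subtractive mixture models via squaring: Representation and learning. *ICLR*, 2024.
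- L. Loconte, S. Mengel, A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- Y. Shitov. Euclidean distance matrices and separations in communication complexity theory. arXiv:1607.08097, 2016.
- E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
- L. G. Valiant. Negation can be exponentially powerful. *Theor. Comput. Sci.*, 1980.
- A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.
- H. Vinall-Smeeth. Structured d-DNNF is not closed under negation. *IJCAI*, 2024.
- B. Wang, G. Van den Broeck. On the relationship between monotone and squared probabilistic circuits. *AAAI*, 2025.

## A Circuits

**Operations.** Take two monotonic tree circuits on one RG, of widths $W$ and $W'$. Concatenating their lists gives a circuit of width $W+W'$ that generates all sums of functions they generate. Taking pairwise products of their lists gives width $WW'$ and generates all products (Vergari et al., 2021).

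A non-negative factorized function has monotonic width one. For integer-valued functions $k_i$, one circuit of width $M$ generates all the indicators $\mathbb 1[\sum_ik_i(x_i)\equiv s \bmod M]$. Its list at $\mathcal R$ consists of the same indicators with the sum restricted to $\mathcal R$.

**Balanced products.** The next lemma is standard (Valiant, 1980; Martens & Medabalimi, 2014). We prove it in a form that can be iterated. We allow constant units with empty scope and assume that products are binary. This can be arranged with a number of units linear in the original size.

**Lemma A.1.** Let $q$ be a monotonic PC with $s$ units, and let $B$ be a subset of its scope with $|B|\ge2$. Then $q$ is a sum of at most $s$ products $f_jg_j$, where $f_j$ and $g_j$ have monotonic PCs with at most $s$ units. For each $j$, their scopes partition that of $q$, and both contain at least $|B|/3$ elements of $B$.

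*Proof.* Walk down from the output, always choosing an input whose scope meets $B$ in the most elements. Stop at the first unit $n$ that has at most $2|B|/3$ of them. By smoothness the preceding unit is a product, so $n$ has more than $|B|/3$.

Let $f$ be the function computed by $n$. By decomposability, $n$ lies at or below at most one input of any product. Hence $q=fg+q'$, where $q'$ is obtained by setting $n$ to zero. A circuit for $g$ is obtained by replacing $n$ with the constant $1$ and, at each sum above $n$, keeping only the inputs that lead to $n$. This circuit is monotonic, smooth and decomposable, and has the complementary scope. After propagating zeros, $q'$ is either empty or a monotonic PC with the same scope and fewer units. Repeat with $q'$. ∎

## B Proofs

### B.1 Simulating Two Components

Fix a tree RG. We first identify subtractions that can be removed directly.

**Lemma B.1.** For additive $A,B$, there is one monotonic tree circuit of width four that generates $\cosh(A+a)-\cosh(B+b)$ for all constants $a,b$ such that $A+a\ge|B+b|$ on the whole domain.

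*Proof.* For an additive $L=\sum_iL_i$, put $L_{\mathcal R}=\sum_{i\in\mathcal R}(L_i-\min L_i)\ge0$. The lists $\{1,e^{L_{\mathcal R}}-1\}$ form a monotonic tree circuit, because

$$e^{y+y'}-1=(e^y-1)(e^{y'}-1)+(e^y-1)+(e^{y'}-1).$$

If $\ell$ is a constant with $\mu=\ell+\min L\ge0$, this circuit generates

$$e^{L+\ell}-1=e^\mu(e^{L-\min L}-1)+(e^\mu-1).$$

Multiply the circuits for $L=A+B$ and $L=A-B$ with the factorized function $e^{-A}$, and use

$$\cosh y-\cosh y'=\tfrac12e^{-y}(e^{y+y'}-1)(e^{y-y'}-1).\qquad∎$$

**Truncation at scale $\lambda$.** Let $t=\sum_it_i$ be additive, and put $M=100D$. For $\lambda>0$, let $h=\lambda/M$ and let $k_i(a)$ be the integer nearest to $t_i(a)/h$, rounding ties down. Define

$$\delta_\lambda(\mathbf x)=\sum\nolimits_i\big(t_i(x_i)-hk_i(x_i)\big),$$

and let $s_\lambda(\mathbf x)\in(-M/2,M/2]$ be the residue of $\sum_ik_i(x_i)$ modulo $M$. The function $\delta_\lambda$ is additive, and everywhere

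$$|\delta_\lambda|\le\lambda/200,\qquad hs_\lambda+\delta_\lambda\equiv t\pmod\lambda. \tag{4}$$

Call a residue $s$ *central* if $|s|\le M/4$, and set

$$\sigma_\lambda=\begin{cases}hs_\lambda+\delta_\lambda&\text{if }s_\lambda\text{ is central},\\ \lambda/5&\text{otherwise.}\end{cases}$$

**Lemma B.2.** For every $\lambda>0$, the function $\cosh\sigma_{2\lambda}-\cosh\sigma_\lambda$ has monotonic width at most $16M^2$.

*Proof.* Partition the domain into cells according to the value $(s,s')$ of $(s_\lambda,s_{2\lambda})$. One circuit of width $M^2$ generates all the cell indicators.

Fix a non-empty cell. Let $B=hs+\delta_\lambda$ if $s$ is central, and $B=\lambda/5$ otherwise. Let $A=2hs'+\delta_{2\lambda}$ if $s'$ is central, and $A=2\lambda/5$ otherwise. These are additive functions on the whole domain, and on the cell they equal $\sigma_\lambda$ and $\sigma_{2\lambda}$. By Eq. (4), $|B|\le0.255\lambda$ and $|A|\le0.51\lambda$ everywhere. There are three cases.

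1. *Both residues are central.* On the cell, $A-B$ is a multiple of $\lambda$ of absolute value less than $\lambda$. The cell therefore contributes zero.
2. *The residue $s'$ is not central.* Then $A=0.4\lambda\ge|B|$ everywhere.
3. *Only $s'$ is central.* The distance from $hs$ to $\lambda\mathbb Z$ exceeds $\lambda/4$. Evaluating Eq. (4) for both scales at one point of the cell shows that $2hs'$ is within $0.015\lambda$ of $hs$ modulo $\lambda$. Hence $|2hs'|\ge0.235\lambda$, and $\operatorname{sign}(s')A\ge0.225\lambda\ge|B|$ everywhere.

As $\cosh$ is even, Lem. B.1 applies in cases 2 and 3. Up to additive constants, only four pairs of functions occur over all cells: $(0,0)$, $(0,\delta_\lambda)$ and $(\pm\delta_{2\lambda},0)$. So one circuit of width $16$ generates all the required differences. Multiply it with the circuit of cell indicators and sum over the cells. ∎

**Lemma B.3.** For additive $t$, the function $\cosh t-1$ has monotonic width $\mathcal O(m^2D^4\log D)$.

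*Proof.* Call the $n\le mD$ numbers $t_i(a)$ the *coefficients* of $t$. If all are zero, there is nothing to prove. Otherwise let $\mu$ be their largest absolute value. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le\ell\le(2M)^n$ such that every $\ell t_i(a)/\mu$ is at distance less than $1/(2M)$ from an integer.

Put $\lambda=\mu/\ell$. At this scale every $k_i(a)$ is a multiple of $M$, so $s_\lambda=0$ and $\sigma_\lambda=\delta_\lambda$ everywhere. In passing from $t$ to $\delta_\lambda$, zero coefficients stay zero, and a coefficient of absolute value $\mu$ becomes zero.

Let $J=\lceil\log_2(4M\ell)\rceil=\mathcal O(n\log D)$. At scale $2^J\lambda$ the grid step is at least $4\mu$, so all $k_i(a)$ vanish and $\sigma_{2^J\lambda}=t$. Therefore

$$\cosh t-1=(\cosh\delta_\lambda-1)+\sum_{j=0}^{J-1}\big(\cosh\sigma_{2^{j+1}\lambda}-\cosh\sigma_{2^j\lambda}\big).$$

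Repeat the argument with $\delta_\lambda$ in place of $t$. After at most $n$ rounds, all coefficients are zero. We have then written $\cosh t-1$ as a sum of $\mathcal O(n^2\log D)$ functions, each of monotonic width $\mathcal O(D^2)$ by Lem. B.2. ∎

**Proof of Theorem 1.** Absorb the weights into the components, and write $c_k=\prod_ic_{k,i}$. Let $t_i(a)=\log|c_{1,i}(a)/c_{2,i}(a)|$ if both factors are non-zero, and $t_i(a)=0$ otherwise. Checking signs and zeros gives

$$(c_1+c_2)^2=2|c_1c_2|(\cosh t-1)+4\max(c_1c_2,0)+c_1^2\,\mathbb 1[c_2=0]+c_2^2\,\mathbb 1[c_1=0].$$

Lem. B.3 handles the first term. The second has width two, using the lists $\{\max(\pm\prod_{i\in\mathcal R}c_{1,i}c_{2,i},0)\}$. The indicator $\mathbb 1[c_k=0]$ also has width two, using the indicators of whether $\prod_{i\in\mathcal R}c_{k,i}$ vanishes or not. This handles the last two terms. ∎

### B.2 Two Deterministic Circuits

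**Proof of Proposition 1.** A *labeling* picks one list index for each region, with the root labeled by the output. Expanding Eq. (2) writes $f(\mathbf x)$ as a sum over labelings, where each term is a product with one factor per region. By determinism and induction on the RG, at most one term is non-zero for each $\mathbf x$. The same holds for $g$.

Introduce a variable $Y_{\mathcal R}$ for each region. At an inner region, it records the labels of $\mathcal R,\mathcal R',\mathcal R''$ in both circuits. At a leaf, it records $x_i$ and both labels. There are $2D-1$ such variables, each with at most $mW^6$ values. The terms of the two expansions are now values of factorized functions $F(\mathbf y)$ and $G(\mathbf y)$.

Build an RG on the new variables by joining, at each inner region, first the two child subtrees and then $Y_{\mathcal R}$. The indicator $\mathbb 1[FG\ne0]$ is factorized. By Thm. 1, $(F+G)^2\mathbb 1[FG\ne0]$ is therefore generated on this RG by a monotonic circuit of width $W'=\mathrm{poly}(D,m,W)$.

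Let $H$ be in the list of the node corresponding to $\mathcal R$, and let $\ell$ be a pair of labels. Define $H^\ell(\mathbf x_{\mathcal R})$ as the sum of $H$ over the assignments that agree with $\mathbf x_{\mathcal R}$, are consistent on shared labels, and give $\mathcal R$ the labels $\ell$. At an inner region, $H$ is a non-negative combination of products $H'H''h(Y_{\mathcal R})$ with $h\geq0$. So $H^\ell$ is the same combination of the functions

$$\sum\nolimits_{\ell',\ell''}h(\ell,\ell',\ell'')\,(H')^{\ell'}(H'')^{\ell''}.$$

The functions $H^\ell$ thus form a monotonic tree circuit of width $W^2W'$ on the original RG. It generates the sum of $(F+G)^2\mathbb 1[FG\ne0]$ over all pairs of labelings, which equals $(f+g)^2\mathbb 1[fg\ne0]$. ∎

### B.3 A Lower Bound from Curvature

Fix $r=K-1\ge2$. For $(u,v)\in\mathbb R^{r-1}\times\mathbb R$ and any fixed choice of signs, let

$$\Phi(u,v)=1+e^{u_1}+\sum\nolimits_{j=2}^{r-1}\pm e^{u_j}-e^v.$$

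For $\mathbf x\in\{0,1\}^D$, let

$$z(\mathbf x)=\bar z+\sum\nolimits_i(x_i-\tfrac12)d_i,\qquad \bar z,d_i\in\mathbb R^r,\quad|d_i|\le R,$$

where $|\cdot|$ is the Euclidean norm. Write $\|y\|$ for the distance from $y\in\mathbb R$ to $2\pi\mathbb Z$.

**Definition B.1 (Rich set).** A set $S\subseteq[D]$ is *$\kappa$-rich* if

$$\sum\nolimits_{i\in S}\|\langle\xi,d_i\rangle\|^2\ge\kappa D\min(|\xi|^2,1)\qquad\text{for all }|\xi|\le e^{\kappa D}.$$

**Proposition B.1.** Given $r,R$ and $\kappa>0$, there is $\varepsilon_0>0$ such that the following holds for large $D$. Suppose $|\bar z|\le\varepsilon_0D$, and let

$$Q(\mathbf x)=\sum\nolimits_{j=1}^Nf_j(\mathbf x_{S_j})\,g_j(\mathbf x_{[D]\setminus S_j}),\qquad N\ge1,\quad f_j,g_j\ge0,$$

where each $S_j$ and its complement are $\kappa$-rich. If $\Phi(z)^2\le Q\le e^{\varepsilon_0D}\Phi(z)^2$ on $\{0,1\}^D$, then $N\ge e^{\varepsilon_0D}$.

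*Proof.* Implied constants depend only on $r,R,\kappa$. Set

$$a=\frac{\kappa}{28(5r+1)},\quad\rho=e^{-aD},\quad T=\rho^{-5},\quad G(\xi)=e^{-|\xi|^2/(2T^2)},\quad\varepsilon_0=\min\Big(\frac a4,\frac\kappa{4R}\Big).$$

Suppose for contradiction that $N\le\rho^{-1/4}$.

**Step 1: a test distribution.** The set $[D]$ is rich, so $\sum_i|\langle\xi,d_i\rangle|\ge\kappa D/R$ for all unit vectors $\xi$. The convex set $\{\sum_ib_id_i:|b_i|\le1/4\}$ has support function $\frac14\sum_i|\langle\xi,d_i\rangle|$, and hence contains $-\bar z$. We can therefore choose independent Bernoulli variables $X_i$, with parameters $\pi_i\in[1/4,3/4]$, such that $\mathbb E\,z(\mathbf X)=0$. Expectations below refer to this distribution.

Let $Z_S=\sum_{i\in S}(X_i-\pi_i)d_i$, and let $\varphi_S$ be its characteristic function. Then $Z=Z_{[D]}$ equals $z(\mathbf X)$. We have

$$|\mathbb Ee^{\mathrm iyX_i}|^2=1-2\pi_i(1-\pi_i)(1-\cos y)\le e^{-\|y\|^2/14}.$$

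So every rich $S$ satisfies

$$|\varphi_S(\xi)|\le\exp\big(-\kappa D\min(|\xi|^2,1)/28\big)\qquad\text{for }|\xi|\le T^2. \tag{5}$$

Splitting the integral at $|\xi|=T^2$ gives

$$\int_{|\xi|\ge1}|\varphi_S|\,G=\mathcal O\big(T^re^{-\kappa D/28}+T^re^{-T^2/4}\big)=\mathcal O(\rho). \tag{6}$$

**Step 2: two strips.** Let $u^0=(0,-K,\dots,-K)\in\mathbb R^{r-1}$ and $U=u^0+[-1,1]^{r-1}$. On $U$, the quantity $b(u)=1+\sum_{j\ge2}\pm e^{u_j}$ lies in $[1/2,3/2]$. Put $\gamma(u)=\log(b(u)+e^{u_1})$. Then, on $U$,

$$\Phi(u,v)=e^{\gamma(u)}\big(1-e^{v-\gamma(u)}\big),\qquad\frac{\partial^2\gamma}{\partial u_1^2}=\frac{be^{u_1}}{(b+e^{u_1})^2}=\Omega(1). \tag{7}$$

Let $\Lambda(y)=\max(1-|y|,0)$ and $\chi(u)=\prod_j\Lambda(u_j-u^0_j)$. Define

$$\psi_0(y)=\rho^{-2}\Lambda(y/\rho^2),\qquad\psi_1(y)=\rho^{-1}\Lambda(y/\rho-2),\qquad\Psi_k(u,v)=\chi(u)\,\psi_k(v-\gamma(u)),$$

with $\Psi_k=0$ for $u\notin U$. Both $\Psi_k$ are probability densities, are supported in a fixed bounded set, and have Lipschitz constant $\mathcal O(\rho^{-4})$. By Eq. (7),

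$$\Phi^2=\mathcal O(\rho^4)\ \text{ where }\Psi_0>0,\qquad\Phi^2=\Theta(\rho^2)\ \text{ where }\Psi_1>0. \tag{8}$$

Write $\widehat\Psi(\xi)=\int\Psi(y)e^{-\mathrm i\langle\xi,y\rangle}\mathrm dy$. Convolving $\Psi_k$ with a Gaussian of covariance $T^{-2}I$ changes it by $\mathcal O(\rho^{-4}/T)$. Hence, uniformly in $y$,

$$\Psi_k(y)=(2\pi)^{-r}\int\widehat\Psi_k(\xi)\,G(\xi)\,e^{\mathrm i\langle\xi,y\rangle}\mathrm d\xi+\mathcal O(\rho). \tag{9}$$

**Step 3: the outer strip has mass.** We claim that

$$\mathbb E\,\Psi_1(Z)=\Omega(D^{-r/2}). \tag{10}$$

By Eq. (9), it suffices to estimate $\int\widehat\Psi_1G\varphi_{[D]}$. By Eqs. (5) and (6), the range $|\xi|\ge D^{-2/5}$ contributes $\mathcal O(e^{-\kappa D^{1/5}/28}+\rho)$. In the remaining range we have, uniformly, $\widehat\Psi_1G=1+o(1)$ and

$$\varphi_{[D]}(\xi)=\exp\big(-\tfrac12\xi^\top\Sigma\xi+\mathcal O(D|\xi|^3)\big)=(1+o(1))\,e^{-\xi^\top\Sigma\xi/2},$$

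where $\Sigma\preceq R^2D\,I$ is the covariance of $Z$. The real part of the integrand there is at least $\frac12e^{-R^2D|\xi|^2}$. Integrating gives Eq. (10).

**Step 4: products do not distinguish the strips.** Let $\Psi=\Psi_1-\Psi_0$, and suppose that $S$ and its complement $\bar S$ are rich. We claim that all complex functions $\alpha,\beta$ of modulus at most one satisfy

$$\big|\mathbb E[\alpha(\mathbf X_S)\,\beta(\mathbf X_{\bar S})\,\Psi(Z)]\big|=\mathcal O(\rho^{1/2}). \tag{11}$$

For $\xi=(\xi',\omega)\in\mathbb R^{r-1}\times\mathbb R$,

$$\widehat\Psi(\xi)=\big(\widehat\psi_1(\omega)-\widehat\psi_0(\omega)\big)\int\chi(u)\,e^{-\mathrm i(\langle\xi',u\rangle+\omega\gamma(u))}\mathrm du.$$

The functions $\psi_1$ and $\psi_0$ are densities supported in $[\rho,3\rho]$ and $[-\rho^2,\rho^2]$. So the first factor has modulus at most $\min(2,4\rho|\omega|)\le(8\rho|\omega|)^{1/2}$.

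For the second factor we use van der Corput's lemma (Stein, 1993, Ch. VIII): if a smooth real $\phi$ satisfies $|\phi''|\ge\eta$ on an interval, then the integral of $e^{\mathrm i\phi}$ over it is $\mathcal O(\eta^{-1/2})$, with an absolute constant. The function $\Lambda$ is an average of indicators of intervals. Integrating first in $u_1$ and using Eq. (7), the second factor is thus $\mathcal O(|\omega|^{-1/2})$. We conclude that $\sup|\widehat\Psi|=\mathcal O(\rho^{1/2})$.

Next, put $\tilde\alpha(\xi)=\mathbb E[\alpha\,e^{\mathrm i\langle\xi,Z_S\rangle}]$, and define $\tilde\beta$ likewise. With primes denoting an independent copy,

$$\int|\tilde\alpha|^2G=\mathbb E\Big[\alpha\,\overline{\alpha'}\int e^{\mathrm i\langle\xi,Z_S-Z_S'\rangle}G(\xi)\,\mathrm d\xi\Big]\le\int|\varphi_S|^2G=\mathcal O(1).$$

The inequality holds because the inner integral is positive, and the final bound follows from Eq. (6). The same estimate holds for $\tilde\beta$. By Eq. (9) and independence, the expectation in Eq. (11) equals $(2\pi)^{-r}\int\widehat\Psi\,G\,\tilde\alpha\,\tilde\beta+\mathcal O(\rho)$. The Cauchy–Schwarz inequality now gives Eq. (11).

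**Step 5: the terms of $Q$ do distinguish them.** Define

$$H_j=\Lambda\left(\frac{\log(f_jg_j/\rho^2)}{\log(1/\rho)}\right),$$

with $H_j=0$ where $f_jg_j=0$. The triangle function satisfies $\Lambda(y)=\int e^{\mathrm i\omega y}\mathrm d\nu(\omega)$ for the Fejér probability measure $\nu$. Since $\log(f_jg_j)=\log f_j+\log g_j$, the function $H_j$ is an average of products $\alpha\beta$ as in Eq. (11), where $\alpha$ and $\beta$ are set to zero on the zeros of $f_j$ and $g_j$. Hence $|\mathbb E[H_j\Psi(Z)]|=\mathcal O(\rho^{1/2})$.

Now use Eq. (8) together with $\Phi^2\le Q\le\rho^{-1/4}\Phi^2$.

- If $\Psi_0(Z)>0$, every term $f_jg_j$ is $\mathcal O(\rho^{15/4})$, which is less than $\rho^3$. So all $H_j$ vanish.
- If $\Psi_1(Z)>0$, the largest term lies between $Q/N=\Omega(\rho^{9/4})$ and $Q=\mathcal O(\rho^{7/4})$. It therefore lies in $[\rho^{5/2},\rho^{3/2}]$, and its $H_j$ is at least $1/2$.

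It follows that

$$\tfrac12\,\mathbb E\,\Psi_1(Z)\le\sum\nolimits_j\mathbb E[H_j\Psi(Z)]=\mathcal O(N\rho^{1/2})=\mathcal O(\rho^{1/4}).$$

This contradicts Eq. (10) for large $D$. ∎

### B.4 Exponential Separations

It remains to show that random parameters make all large sets rich simultaneously.

**Lemma B.4.** Fix an absolutely continuous probability law supported in the ball of radius $R\ge1$ in $\mathbb R^r$, where $r\geq1$. There is $b>0$ such that, for large $n$, independent samples $d_1,\dots,d_n$ have the following property with probability at least $1-2^{-n}$. For every $|\xi|\le e^{n/(2r)}$, all but at most $n/12$ indices satisfy $\|\langle\xi,d_i\rangle\|\ge b\min(|\xi|,1)$.

*Proof.* Let $|\xi|\ge1/R$. The points $d$ of the ball with $\|\langle\xi,d\rangle\|<2b$ lie in $\mathcal O(R|\xi|)$ slabs of width $4b/|\xi|$. Their volume is $\mathcal O(b)$, uniformly in $\xi$. By absolute continuity, we can choose $b$ so that their probability is at most $2^{-36}$ for every such $\xi$. More than $n/12$ samples then fall among them with probability at most $2^n2^{-3n}$.

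The shell $1/R\le|\xi|\le e^{n/(2r)}$ has a $(b/R)$-net of size $\mathcal O(e^{n/2})\le2^n$. Take a union bound over this net. With probability at least $1-2^{-n}$, every $\xi$ in the shell has $\|\langle\xi,d_i\rangle\|\ge b$ for all but $n/12$ indices. For $|\xi|\le1/R$ we have $\|\langle\xi,d_i\rangle\|=|\langle\xi,d_i\rangle|$, so the claim follows by scaling from the sphere $|\xi|=1/R$. ∎

**Proof of Theorem 2.** Since $K\ge3$ and the signs are mixed, we may negate $c$ and relabel so that $w_1,w_2>0>w_K$. We require the events below for each of the $K!$ labelings. They do not depend on the weights. Define

$$z(\mathbf x)=\Big(\log\frac{|w_k|c_k(\mathbf x)}{w_1c_1(\mathbf x)}\Big)_{k=2}^K,\qquad\text{so that}\qquad c=w_1c_1\,\Phi(z).$$

If $\theta_{k,i}$ are the Bernoulli parameters, then $d_i=(\operatorname{logit}\theta_{k,i}-\operatorname{logit}\theta_{1,i})_{k=2}^K$. These vectors are i.i.d., bounded and absolutely continuous. By Lem. B.4, with probability at least $1-2^{-D}$, every set of at least $D/3$ indices is $\kappa$-rich for $\kappa=\min(b^2/4,1/(2r))$. Let $\varepsilon_0$ be given by Prop. B.1.

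The coordinates of $\bar z$ are

$$\log\frac{|w_k|}{w_1}+\frac12\sum_i\log\frac{\theta_{k,i}(1-\theta_{k,i})}{\theta_{1,i}(1-\theta_{1,i})}.$$

The summands are independent, bounded and centered. For small enough $\varepsilon$, Hoeffding's inequality gives $|\bar z|\le\varepsilon_0D$ for all permitted weights, with probability $1-e^{-\Omega(D)}$.

Let $q$ satisfy Eq. (3) and have $s$ units. Apply Lem. A.1 with $B=[D]$, and divide by the positive factorized function $(w_1c_1)^2$. For $\varepsilon\le\varepsilon_0$, the resulting sum $Q$ satisfies the hypotheses of Prop. B.1, so $s\ge e^{\varepsilon_0D}$. Decreasing $\varepsilon$ absorbs the constant factors. ∎

**Proof of Theorem 3.** Let $B_1,B_2$ be the first and second halves of $[D]$. Draw $t_i$ independently and uniformly from $[-1,1]$, put $a_i(x_i)=e^{t_i(x_i-1/2)}$, and define

$$c(\mathbf x)=1+\prod_{i\in B_1}a_i-\prod_{i\in B_2}a_i=\begin{pmatrix}1&1\end{pmatrix}\left[\prod_{i\in B_1}\begin{pmatrix}1&0\\0&a_i\end{pmatrix}\right]\begin{pmatrix}1&1\\1&0\end{pmatrix}\left[\prod_{i\in B_2}\begin{pmatrix}1&0\\0&a_i\end{pmatrix}\right]\begin{pmatrix}1\\-1\end{pmatrix}.$$

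This is an MPS of bond dimension two. It equals $\Phi(z)$ with $r=2$ and $\bar z=0$, where $d_i=(t_i,0)$ on $B_1$ and $d_i=(0,t_i)$ on $B_2$.

Apply Lem. B.4 in dimension one to each half, and note that $\min(\xi_1^2,1)+\min(\xi_2^2,1)\ge\min(|\xi|^2,1)$. With high probability, every set containing at least a sixth of each half is $\kappa$-rich for $\kappa=\min(b^2/24,1/4)$. Fix such $t_i$.

Let $q$ satisfy Eq. (3) and have $s$ units. Apply Lem. A.1 with $B=B_1$. In each product, one factor has a scope $S$ containing at least half of $B_2$. Apply Lem. A.1 to this factor with $B=S\cap B_2$. We obtain at most $s^2$ products of three factors, with scopes $S'$, $S''$ and $[D]\setminus S$.

Both $S'$ and $S''$ contain at least a sixth of $B_2$. One of them, say $S'$, also contains at least a sixth of $B_1$. The set $[D]\setminus S$ contains at least a third of $B_1$. So $S'$ and its complement are both rich. Merging the other two factors and applying Prop. B.1 gives $s^2\ge e^{\varepsilon_0D}$ whenever $\varepsilon\le\varepsilon_0$. The theorem follows for small enough $\varepsilon$. ∎

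### B.5 Approximation in Total Variation

**Proof of Proposition 2.** Let $V_i$ be the span of the functions $c(\mathbf x_{\le i},\cdot)$ of the remaining variables, equipped with the $\ell^2$ norm. Its dimension is at most $K$, so its unit sphere has an $(\eta/D)$-net of size at most $(3D/\eta)^K$.

Start in the state $\psi=c/\|c\|_2$. At step $i$, emit $x_i$ with probability $\|\psi(x_i,\cdot)\|_2^2$. Then normalize $\psi(x_i,\cdot)$ and move to the nearest point of the net in $V_i$. This process is a non-negative MPS with the stated bond dimension.

Without the rounding, a state $\psi$ would generate the distribution $\psi^2$ exactly. For unit vectors $\psi,\psi'$, the Cauchy–Schwarz inequality gives $\frac12\|\psi^2-\psi'^2\|_1\le\|\psi-\psi'\|_2$. By backward induction on $i$, each rounding adds at most $\eta/D$ to the total variation distance. ∎

## C Additional Related Works

**Limits of squaring.** Loconte et al. (2025) and Wang & Van den Broeck (2025) show that monotonic PCs can also be exponentially smaller than squared ones, and they introduce sums of squares to go beyond both classes. Their separations from monotonic PCs build on the unique disjointness function of Sec. 1.

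**Discrepancy.** Step 4 of Prop. B.1 is a discrepancy bound. Its closest predecessor is the construction by Hatami et al. (2020) of matrices with sign rank three and exponentially small discrepancy, for one fixed partition. Chattopadhyay et al. (2022) use discrepancy against monotone arithmetic circuits. Combining Fourier decay from curvature with $L^2$ estimates is classical in the study of distance sets (Falconer, 1985), and the positivity argument in Step 4 is that of the double large sieve (Bombieri & Iwaniec, 1986).

**Handling all partitions.** Codes and random linear maps are an established way to make a function hard for many partitions at once (Ďuriš et al., 2004; Arenas et al., 2026). Rich sets play this role here, and the log-odds of random components supply the code.
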